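# Median alignment of functional data from inconsistent pairwise registrations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Functional data analysis; Registration; Time warping; Template estimation; Breakdown point; Synchronization

## Abstract

Aligning a sample of curves to one reference works when all curves share a shape. When amplitudes vary, pairwise registrations can contradict one another, and the result depends on the reference. A median of the competing alignments is defined by a majority condition that uses only the ordering of time. It exists for every array of pairwise warpings (increasing homeomorphisms), and it is unique for almost every choice of observation weights. With $n$ equally weighted curves, the condition can be met up to one step of a grid of size $m$ in $O(n^3m)$ operations. Any mutually consistent set of more than two thirds of these curves is aligned exactly, whatever the other curves are, and this fraction is optimal. For independent, identically distributed curves, with no template model, a quantile uniqueness condition gives a unique population alignment and strong consistency. A Lipschitz condition on the quantiles gives the uniform rate $\sqrt{\log n/n}$, which is optimal up to the logarithm. The population alignment is defined by the law of the curves and the pairwise method, not by latent warpings.

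## 1. Introduction

Separating phase from amplitude is a basic step in the analysis of functional data (Marron et al., 2015). Two curves can be registered by dynamic programming, for example in the Fisher–Rao framework (Srivastava et al., 2011). A whole sample is harder, because the correspondences must be transitive. If a time on $f_1$ is matched with a time on $f_2$, and that time with one on $f_3$, then the first and third must be matched too.

Cleveland et al. (2018) sought a robust solution based on one round of pairwise registration. They studied the model

$$f_i(t)=c_i\,g(\gamma_i(t))+e_i,\qquad t\in[0,1],\tag{1}$$

with scalars $c_i>0$ and $e_i$. Their first algorithm aligns all curves to an arbitrary observation and centers the warpings by the band depth median (López-Pintado and Romo, 2009). Their key observation is that order relations between warpings survive both composition and inversion.

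Under Eq. (1) the reference is irrelevant, since the pairwise registrations are already transitive. Outside that model, each reference may propose a different alignment. Cleveland et al. then return to the Karcher mean, and their consistency theorem no longer applies. This leaves a natural question: *what is the median of $n$ alignments that disagree?*

Earlier work answers parts of this question.

- The Karcher mean is consistent under Eq. (1) (Kurtek et al., 2011). In general it requires a nonconvex minimization, whose dynamic time warping analogue is NP-hard (Bulteau et al., 2020).
- The consistency theory for other depth-based templates assumes a common shape (Arribas-Gil and Romo, 2012; Arribas-Gil and López-Pintado, 2026).
- The closest methods take the mean (Tang and Müller, 2008) or median (Arribas-Gil and Matias, 2017) of the warpings from one curve to all others. They combine times read on different axes. Reparametrizing one curve can therefore change how two other curves are matched.

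We show that order relations alone determine a *median alignment*. It always exists, is generically unique, and needs no choice of reference (Theorem 1). It commutes with separate reparametrizations of the curves whenever the pairwise method does. Its breakdown point for exact alignment is $1/3$, which is optimal (Theorem 2), and a grid version is computable in polynomial time (Theorem 3). Under conditions on the quantiles of the competing alignments, it has a unique population version that can be estimated at a nearly parametric rate (Theorems 4 and 5).

These results place no rank condition on the amplitude variation. Latent warpings can be unidentifiable beyond rank one (Chakraborty and Panaretos, 2021). There is no conflict, because our target is a functional of the observed law.

Several ingredients are borrowed. Lehmann (1963) noted that pairwise median estimates of shifts are intransitive. For pure shifts, our condition is the optimality condition for a blockwise rank dispersion in the sense of Jaeckel (1972). The proofs use a measurable form of the circulation theorem of Hoffman (1960), with cycle and cut arguments familiar from monotone networks (Minty, 1960). Galichon et al. (2022) prove existence of equilibria in uncapacitated networks with increasing maps on the arcs, excluding profitable loops. Here such loops are precisely the inconsistencies to be resolved. Robust synchronization has been studied for compact groups (Lerman and Shi, 2022). The threshold $1/4$ in Theorem 2(b) appears for planar rotations, given a suitable initialization, in Maunu and Lerman (2023).

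Section 2 develops the method and states the theorems. Section 3 verifies the conditions in two models, and Section 4 discusses limitations. The Appendices contain the proofs.

## 2. Methods

### 2.1. Basic principles of pairwise registration

Let $\Gamma$ be the group of increasing homeomorphisms of $[0,1]$, and let $\mathcal F$ be a standard Borel space of curves. A *pairwise registration* is a measurable map $(f,k)\mapsto\gamma_{fk}\in\Gamma$. Here $\gamma_{fk}(t)$ is the time on curve $k$ matched with time $t$ on curve $f$. The registration is *symmetric* if $\gamma_{kf}=\gamma_{fk}^{-1}$, and *equivariant* if $\gamma_{f\circ\alpha,k\circ\beta}=\beta^{-1}\circ\gamma_{fk}\circ\alpha$. Fisher–Rao registration has both properties when its minimizer exists and is unique. We assume neither unless stated.

With $k$ as the reference, $f$ is matched to $f'$ by the *candidate alignment*

$$A^k_{ff'}=\gamma_{f'k}^{-1}\circ\gamma_{fk}.$$

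Let $P$ be a probability on $\mathcal F$. An *alignment* is a measurable family $h_f\in\Gamma$, with aligned curves $f\circ h_f$. It induces the correspondences $A_{ff'}=h_{f'}\circ h_f^{-1}$, which are symmetric and transitive. We identify alignments that differ on a null set or by a common right composition.

A sample is the special case $\mathcal F=\{1,\dots,n\}$, with weights $P\{i\}=w_i>0$.

### 2.2. Framework for median alignment

#### 2.2.1. Notation

A *marked curve* is a pair $a=(f,t)$. Put $Z_a(k)=\gamma_{fk}(t)$ and

$$\pi(a,b)=P\{k: Z_a(k)>Z_b(k)\}.$$

Thus $\pi(a,b)$ is the proportion of references that place $a$ strictly later than $b$.

**Definition 1.** A *slice* is a measurable map $x:\mathcal F\to[0,1]$. Write $a_f=(f,x(f))$. The slice is **balanced** if, for every measurable $S\subset\mathcal F$,

$$\int_S\int_{S^c}\pi(a_f,a_{f'})\,dP(f')\,dP(f)\le \tfrac12P(S)P(S^c).\tag{2}$$

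In words, no group of curves is judged late in a strict majority of its comparisons with the rest.

**Definition 2.** An alignment $h$ is a **median alignment** if $f\mapsto h_f(u)$ is balanced for every $u\in[0,1]$.

#### 2.2.2. Mathematical properties

Call sample weights *generic* if

$$\sum_{i\in S}\sum_{j\notin S}\sum_k\pm\, w_iw_jw_k\neq0\tag{3}$$

for every nonempty proper $S$ and every choice of signs. Each of these polynomials is nonzero, since $w_i^2w_j$ occurs exactly once for $i\in S$, $j\notin S$. Almost all weight vectors are therefore generic, and this does not depend on the data.

**Theorem 1.** *Let $(\gamma_{ik})$ be any $n\times n$ array in $\Gamma$.*

*(a) For generic weights there is exactly one median alignment, and every balanced slice belongs to it.*

*(b) For arbitrary weights $w$ a median alignment exists. The median alignment for any generic weights sufficiently close to $w$ is one.*

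Generic weights thus break ties, much as an odd sample size does for the ordinary median. The first two properties below extend the composition and band relations of Cleveland et al. (2018).

**Proposition 1** (Composition property). *If $\gamma_{ik}$ is replaced by $\beta_k^{-1}\circ\gamma_{ik}\circ\alpha_i$, with $\alpha_i,\beta_k\in\Gamma$, the median alignments $(h_i)$ are replaced by $(\alpha_i^{-1}\circ h_i)$.*

For an equivariant registration, warping each observation separately leaves the aligned curves unchanged.

**Proposition 2** (Band property). *Every median alignment of a sample satisfies*

$$\min_kA^k_{ij}\le A_{ij}\le\max_kA^k_{ij}.$$

In particular, the true correspondences are recovered under Eq. (1) with exact pairwise registration $\gamma_{ik}=\gamma_k^{-1}\circ\gamma_i$.

To measure errors, let $\tau_i\in\Gamma$ be arbitrary *clocks*. One may think of $\tau_i(t)$ as the true phase of curve $i$ at time $t$. The next bound holds for all clocks and all losses at once.

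**Proposition 3** (Error comparison). *Let $h$ be a median alignment for equal weights, parametrized so that the pointwise lower median of the $\tau_i\circ h_i$ is the identity. For every $i$, every $u$ and every nondecreasing $\ell\ge0$,*

$$\ell\big(|\tau_i(h_i(u))-u|\big)\le\frac{16}{n^2}\sum_{j,k}\ell\big(|\tau_i\circ A^k_{ji}\circ\tau_j^{-1}(u)-u|\big).$$

#### 2.2.3. Robustness

Given clocks, define the pairwise errors and the misalignment of a set $I$ by

$$e_{ik}(t)=\tau_k(\gamma_{ik}(t))-\tau_i(t),\qquad D_I(h)=\max_{i,j\in I}\|\tau_i\circ h_i-\tau_j\circ h_j\|_\infty .$$

**Theorem 2.** *Let $h$ be any median alignment for equal weights, and let $\delta\ge0$.*

*(a) (Outlying curves.) Suppose $|I|\ge n-r$ with $r<n/3$, and $\|e_{ik}\|_\infty\le\delta$ for $i,k\in I$. Then, whatever the remaining warpings are,*

$$D_I(h)\le2\delta\Big\lceil \frac n{n-3r}\Big\rceil .$$

*(b) (Failed registrations.) Suppose that for each $i$ and $t$ we have $|e_{ik}(t)|\le\delta$ for all but at most $r<n/4$ references $k$. Then*

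$$D_{\{1,\dots,n\}}(h)\le2\delta\Big\lceil \frac {3n}{n-4r}\Big\rceil .$$

*(c) (Optimality.) Let $\delta=0$. If $n\ge3$, $r\ge n/3$, and the registration is symmetric but not transitive, no rule assigning alignments to samples guarantees $D_I=0$ in (a). If $4\mid n$ and $r=n/4$, no rule based only on the array $(\gamma_{ik})$ guarantees zero misalignment in (b).*

The method needs no knowledge of $I$, $r$ or $\delta$. In (b) the faulty references may change with $t$, so every registration between distinct curves may be wrong somewhere.

### 2.3. Robust template estimation and large sample theory

#### 2.3.1. Estimation algorithm

Eq. (2) involves $2^n$ sets, but one sweep through time handles them all.

**Algorithm 1.** Given $(\gamma_{ik})$, weights $w$ and a grid size $m$:

1. For each $i<j$ and each $k$, join $i$ and $j$ by an edge labelled $k$, with capacity $w_iw_jw_k$ in either direction and flow zero. Set $x=(0,\dots,0)$ and record it.
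2. Call $i$ *active* if $x_i<1$. An edge labelled $k$ with active ends points from $i$ to $j$ if $\gamma_{ik}(x_i+1/m)>\gamma_{jk}(x_j+1/m)$. In a tie it points to the smaller index. It is *open* if its signed flow in that direction is below capacity.
3. While some curve is active, follow open edges from an active curve until one of two events occurs.
   - The walk reaches a curve $i$ with no open outgoing edge. Increase $x_i$ by $1/m$ and record $x$.
   - The walk closes a cycle. Increase the flow around the cycle until one of its edges is no longer open.
4. Return the recorded slices.

**Theorem 3.** *Algorithm 1 records $nm+1$ slices, each of which satisfies*

$$\sum_{i\in S,\,j\notin S}w_iw_j\,\pi\big((i,x_i),(j,\min\{x_j+1/m,1\})\big)\le\tfrac12P(S)P(S^c)\quad\text{for all }S.\tag{4}$$

*It can be run with $O(n^4m)$ arithmetic operations and evaluations of the $\gamma_{ik}$, and with $O(n^3m)$ for equal weights. Every limit of recorded slices as $m\to\infty$ is balanced.*

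For equal weights the cost is linear in the size of the $n^3$ discretized candidate alignments.

Given a median alignment $\hat h$ of real-valued curves, define the template by pointwise lower medians:

$$\hat M=\operatorname{med}_i\hat h_i,\qquad \hat G=\operatorname{med}_i (f_i\circ\hat h_i),\qquad \hat g=\hat G\circ\hat M^{-1}.$$

This does not depend on the parametrization of $\hat h$.

#### 2.3.2. Illustration

Define $\varphi^s\in\Gamma$ by $\operatorname{logit}\varphi^s(t)=\operatorname{logit}t+s$. Take a symmetric registration of three curves with $\gamma_{12}=\gamma_{23}=\gamma_{31}=\varphi^c$, where $c>0$.

For each of these three ordered pairs the candidates are $\varphi^c,\varphi^c,\varphi^{-2c}$. Their pairwise medians compose around the triangle to $\varphi^{3c}$, so pairwise medians do not define an alignment.

With equal weights, consider an interior slice whose logits differ by less than $c$. It has $\pi=2/3$ along the cycle and $\pi=1/3$ against it, so it is balanced. Uniqueness therefore needs a condition, both in a sample and in a population.

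#### 2.3.3. Large sample theory

Let $f_1,f_2,\dots$ be independent with law $P$, give the sample equal weights, and let $K\sim P$. A number $q$ is an $\alpha$-quantile of $W$ if $\Pr(W<q)\le\alpha\le\Pr(W\le q)$.

Call a pair $(f,f')$ *regular* if, for every $t$, both $A^K_{ff'}(t)$ and $A^K_{f'f}(t)$ have unique $\alpha$-quantiles for all $\alpha\in[0.04,0.96]$. Atoms are allowed.

**Condition (C).** There is a symmetric measurable set of regular pairs whose section at $f$ has probability at least $2/3$, for almost every $f$.

**Theorem 4.** *Assume (C).*

*(a) The law $P$ has exactly one median alignment $h$.*

*(b) Normalize $\int h_f\,dP$ and $n^{-1}\sum_i\hat h_i$ to be the identity. Almost surely, for every choice of sample median alignments,*

$$\frac1n\sum_{i=1}^n\|\hat h_i-h_{f_i}\|_\infty\to0 .$$

*(c) Suppose $\mathcal F$ is a Borel subset of $C[0,1]$. Suppose $h_K(u)$ and $K(h_K(u))$ have unique medians $M(u)$ and $G(u)$ for every $u$, with $M$ strictly increasing. Then $\hat g\to G\circ M^{-1}$ uniformly, almost surely.*

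For a rate we need a quantitative form of (C). Put $\tau_f=h_f^{-1}$, and express a random candidate alignment in these clocks:

$$V_{ff'}(u)=\tau_{f'}\circ A^K_{ff'}\circ h_f(u).$$

**Theorem 5.** *Let $h$ be a median alignment of $P$, in any parametrization. Suppose that for almost every $(f,f')$, every $u$, and all $\alpha,\beta\in[0.04,0.96]$, any $\alpha$-quantile and any $\beta$-quantile of $V_{ff'}(u)$ differ by at most $\Lambda|\alpha-\beta|$. There is an absolute constant $n_0$ such that for $n\ge n_0$, with probability at least $1-1/n$, every sample median alignment satisfies*

$$\max_{i,j}\|\tau_{f_i}\circ\hat h_i-\tau_{f_j}\circ\hat h_j\|_\infty\le800\,\Lambda\sqrt{\frac{\log n}n}+\frac6n .$$

The bound is uniform over times and pairs of curves. It needs no smoothness of the warpings and no moment conditions. The constants are not optimized.

## 3. Results in two models

### 3.1. Elastic registration with infinite-dimensional shape variation

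Suppose the reference enters only through a variable with connected support, on which the registration depends continuously. Then $A^K_{ff'}(t)$ has an interval as its support. All its quantiles at levels in $(0,1)$ are unique, so (C) holds.

This applies to elastic registration of planar curves with a slope constraint. Describe a shape by its tangent angle $\theta\in C^2[0,1]$ in normalized arc length. Fix $B$ and $L>1$. Consider all shapes with $\|\dot\theta\|_\infty,\|\ddot\theta\|_\infty\le B$ and $\|\theta-\theta_0\|_\infty\le\rho$. In arc length coordinates, registration maximizes

$$J(\gamma)=\int_0^1\cos(\theta_1-\theta_2\circ\gamma)\sqrt{\dot\gamma}\,dt$$

over absolutely continuous $\gamma\in\Gamma$ with $1/L\le\dot\gamma\le L$.

We have $J(\gamma)\le1-\frac12\|\sqrt{\dot\gamma}-1\|_2^2$ and $J(\mathrm{id})\ge1-2\rho^2$. It therefore suffices to consider the compact convex set of admissible $\gamma$ with $\|\gamma-\mathrm{id}\|_\infty\le4\rho$. On this set $\Delta=\theta_1-\theta_2\circ\gamma=O(\rho)$. The second derivative of $J$ in a direction $\psi$ vanishing at the endpoints is

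$$\int_0^1\Big[-\frac{\cos\Delta}{4\dot\gamma^{3/2}}\dot\psi^2+\frac{\dot\theta_2(\gamma)\sin\Delta}{\sqrt{\dot\gamma}}\psi\dot\psi+\big(\ddot\theta_2(\gamma)\sin\Delta-\dot\theta_2(\gamma)^2\cos\Delta\big)\sqrt{\dot\gamma}\,\psi^2\Big]dt .$$

By the Poincaré inequality this is at most $(-\frac18L^{-3/2}+O(\rho))\|\dot\psi\|_2^2$. For $\rho\le\rho_0(B,L)$, the functional is therefore strictly concave and upper semicontinuous on this set, and it has a unique maximizer.

Since $J$ is continuous in $(\theta_1,\theta_2)$ uniformly in $\gamma$, the maximizer is continuous for the uniform norm. Theorem 4(a,b) thus applies to every shape distribution with connected support in this class, however the curves are parametrized.

### 3.2. An explicit intransitive model and a lower bound

Index curves by $\theta=\mu+\xi\in\mathbb R^2$, where $|\mu|\le1$ and $\xi$ has density $\cos^2(\pi\xi_1/2)\cos^2(\pi\xi_2/2)$ on $[-1,1]^2$. Prescribe $\gamma_{\theta\theta'}=\varphi^{\theta\wedge\theta'}$, where $\wedge$ is the determinant. This registration is symmetric and intransitive.

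For $h_\theta=\varphi^{-\theta\wedge\mu}$ we obtain

$$V_{\theta\theta'}(u)=\varphi^{(\theta-\theta')\wedge\xi_K}(u).$$

The exponent is symmetric about zero, so every integrand in Eq. (2) is at most $1/2$. Hence $h$ is a median alignment.

Unit projections of $\xi$ are symmetric, log-concave and supported in $[-\sqrt2,\sqrt2]$. Their density is a concave function of the quantile level, so it is at least $0.08/(2\sqrt2)$ at levels in $[0.04,0.96]$. Since $|\theta-\theta'|\le2\sqrt2$ and $|\partial_s\varphi^s|\le1/4$, Theorem 5 applies with $\Lambda=25$. In contrast, aligning to the first observation leaves an error that does not shrink with $n$.

This location family has finite Fisher information. The sample laws for $\mu=0$ and $\mu=(n^{-1/2},0)$ are therefore mutually contiguous. With probability tending to one, their targets $A_{\theta\theta'}=\varphi^{(\theta-\theta')\wedge\mu}$ differ at $t=1/2$ by at least $n^{-1/2}/5$ for some observed pair. The clocks are uniformly bi-Lipschitz. So no estimator achieves error $o_P(n^{-1/2})$ uniformly in $\mu$, and Theorem 5 is optimal up to $\sqrt{\log n}$.

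## 4. Conclusion and discussion

Order relations, which Cleveland et al. (2018) used to center a set of warpings, also suffice to reconcile contradictory registrations. The resulting alignment exists for all data and tolerates the largest possible fraction of outlying curves. Under quantile conditions, it estimates a uniquely defined separation of phase and amplitude without a template model.

There are four limitations.

- Pairwise warpings must be homeomorphisms. Unconstrained elastic matchings can have flat or vertical pieces, and these are not covered.
- The target depends on the pairwise method. If that method aligns noise, the resulting template bias (Devilliers et al., 2017) is not removed.
- Theorem 3 bounds the violation of balance by one grid step. It gives no rate in $m$ for the distance to an exactly balanced slice.
- For elastic registration we verified (C) only in the setting of Section 3.1. We did not verify the stronger condition of Theorem 5 there.

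## Appendix A. Proofs of the mathematical properties

Let $(\Omega,R)$ be a probability space and $\omega\mapsto a_\omega$ a measurable family of marked curves. Call it balanced if Eq. (2) holds for all measurable $S\subset\Omega$, with $R$ as the integrating measure. The function $\pi$ is still defined by $P$.

Reversing all time axes exchanges the arguments of $\pi$ and preserves balance. Also, $\pi$ is lower semicontinuous in the two marked times, by Fatou's lemma.

### A.1. Two lemmas

**Lemma 1.** *The family is balanced if and only if there is a measurable $p:\Omega^2\to[0,1]$ such that*

$$p(\omega,\omega')+p(\omega',\omega)=1,\qquad p(\omega,\omega')\ge\pi(a_\omega,a_{\omega'})\ \text{a.e.},\qquad\int p(\omega,\cdot)\,dR=\tfrac12\ \text{a.e.}$$

**Proof.** Given $p$, antisymmetry yields $\int_S\int_{S^c}(p-\frac12)=\int_S\int_\Omega(p-\frac12)=0$. This implies Eq. (2).

Conversely, let $\mathcal K\subset L^2(R\otimes R)$ consist of the functions with the first two properties. It is closed, bounded and convex, hence weakly compact. It contains $p_0=(1+\pi-\pi^{\top})/2$, where $\top$ exchanges the arguments.

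Put $Dp=\int(p(\cdot,\omega')-\frac12)\,dR(\omega')$. If $0\notin D\mathcal K$, separation gives $\zeta\in L^2(R)$ with $\langle\zeta,Dp\rangle>0$ for all $p\in\mathcal K$. Take $p=\pi$ where $\zeta(\omega)>\zeta(\omega')$, take $p=1-\pi^\top$ where the reverse holds, and take $p=p_0$ elsewhere. Then $p\in\mathcal K$, and

$$\langle\zeta,Dp\rangle=\int_{\mathbb R}\int_{\{\zeta>\lambda\}}\int_{\{\zeta\le\lambda\}}(\pi-\tfrac12)\,dR\,dR\,d\lambda\le0 .$$

This is a contradiction. Finally, a change on a null set makes the first property hold everywhere. □

Call a marked curve $c$ *central* if $\int\pi(c,a_\omega)\,dR\le\frac12$ and $\int\pi(a_\omega,c)\,dR\le\frac12$.

**Lemma 2.** *In a balanced family almost every $a_\omega$ is central. For every central $c$ and every $\eta\ge0$,*

$$R\{\pi(c,a_\omega)\ge1-\eta\}\le2\eta,\qquad R\{\pi(a_\omega,c)\ge1-\eta\}\le2\eta .$$

**Proof.** The first claim follows from Lemma 1. Let $E=\{\omega:\pi(c,a_\omega)\ge1-\eta\}$ have mass $\lambda>0$. Each reference orders marked curves transitively. Hence, for $\omega\in E$,

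$$\pi(c,a_{\omega'})\ge\pi(c,a_\omega)-\pi(a_{\omega'},a_\omega)\ge1-\eta-\pi(a_{\omega'},a_\omega).$$

Average over $\omega\in E$, integrate over $\omega'\notin E$, and apply Eq. (2) to $E^c$. This gives $\int_{E^c}\pi(c,a_{\omega'})\,dR\ge(1-\lambda)(\frac12-\eta)$. Centrality now yields

$$\tfrac12\ge\lambda(1-\eta)+(1-\lambda)(\tfrac12-\eta)=\tfrac12+\tfrac\lambda2-\eta .$$

Thus $\lambda\le2\eta$. Time reversal gives the other bound. □

### A.2. Proofs of Propositions 1–3

**Proposition 1.** The new value of $Z$ at $(i,\alpha_i^{-1}(x_i))$ is $\beta_k^{-1}(\gamma_{ik}(x_i))$. Every comparison made by reference $k$ is therefore unchanged. □

**Proposition 2.** Lemma 2 with $\eta=0$ shows that $\pi(a_i,a_j)<1$ and $\pi(a_j,a_i)<1$ in every balanced slice. So the numbers $A^k_{ij}(x_i)$ are neither all above nor all below $x_j=A_{ij}(x_i)$. □

**Proposition 3.** Let $a_j=(j,h_j(u))$ and $v_j=\tau_j(h_j(u))$. At least half of the $v_j$ lie weakly on each side of $u$. By time reversal, assume $v_i\ge u$, and put $T=\{j:v_j\le u\}$.

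If $j\in T$ and $Z_{a_j}(k)\ge Z_{a_i}(k)$, monotonicity gives $\tau_i\circ A^k_{ji}\circ\tau_j^{-1}(u)\ge v_i$. By Lemma 2, the proportion of such pairs $(j,k)$ is

$$\int_T(1-\pi(a_i,a_j))\,dP(j)\ge\int_0^{1/4}(\tfrac12-2\eta)\,d\eta=\tfrac1{16}.$$

Each of these pairs contributes at least $\ell(|v_i-u|)$ to the sum. □

## Appendix B. Proofs for the algorithm, existence and uniqueness

### B.1. Proof of Theorem 3

The flow changes only around cycles. It is therefore conserved at each vertex, and it respects the capacities. We claim the following invariant.

> If $x_j<1$ and $\gamma_{ik}(x_i)>\gamma_{jk}(x_j+1/m)$, the edge labelled $k$ carries its full capacity from $i$ to $j$.

Initially the premise never holds. An edge that satisfies the premise and has active ends points from $i$ to $j$ and is saturated, so no cycle uses it.

Now suppose $x_i$ advances. If the premise then holds from $i$ to $j$, the edge pointed from $i$ to $j$ before the advance. It was not open, so it is saturated. If the premise then holds from $j$ to $i$, it already held before. This proves the invariant.

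The net flow out of any $S$ is zero. Edges saturated outward thus make up at most half of the capacity crossing $S$, which is $P(S)P(S^c)$. This is Eq. (4). Lower semicontinuity of $\pi$ gives the statement about limits.

There are $O(n^3)$ edges. Each has at most $2m$ periods between advances of its ends while both are active. Within a period its direction is fixed, and its flow can only increase in that direction. Every cycle step saturates an edge, so there are $O(n^3m)$ cycle steps, each of length at most $n$. The algorithm therefore terminates, after exactly $nm$ advances.

With equal weights all flows lie in $\{0,\pm n^{-3}\}$. An edge then belongs to at most two cycle steps per period, and the total cycle length is $O(n^3m)$.

To implement the walk, retain it between steps. After an advance, delete its last vertex. After a cycle step, delete the edges of the cycle. The remaining edges stay open, and each extension is charged to its later deletion. Updating the lists of open edges costs $O(n^2)$ per advance and $O(1)$ per cycle edge. The stated bounds follow. □

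### B.2. Proof of Theorem 1

The mean coordinate of the recorded slices runs from $0$ to $1$ in steps of $1/(nm)$. By Theorem 3 and compactness, there is a balanced slice with any prescribed mean $u\in[0,1]$.

Let the weights be generic, and let $x,y$ be balanced. Suppose $S=\{i:x_i>y_i\}$ is nonempty and proper. Every triple $(i,j,k)$ with $i\in S$ and $j\notin S$ satisfies at least one of

$$\gamma_{ik}(x_i)>\gamma_{jk}(x_j),\qquad\gamma_{jk}(y_j)>\gamma_{ik}(y_i).$$

Apply Eq. (2) to $(x,S)$ and to $(y,S^c)$. Each alternative has at most half the total weight, so each has exactly half. This contradicts Eq. (3).

Distinct balanced slices are therefore strictly ordered in every coordinate. They form a compact set, on which the mean coordinate is a continuous bijection onto $[0,1]$. The inverse map has continuous, strictly increasing coordinates $h_i\in\Gamma$. Any median alignment, normalized to have mean the identity, must equal $h$. This proves (a).

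For (b), a violation of Eq. (2) is one of finitely many strict polynomial inequalities in the weights. Each one that holds at $w$ also holds near $w$. Hence a slice balanced for weights sufficiently near $w$ is balanced for $w$. □

## Appendix C. Proof of Theorem 2

Fix a balanced slice $x$, put $v_i=\tau_i(x_i)$, and take $p_{ij}$ from Lemma 1. In (a) we may assume $r=n-|I|$. In (b) let $I=\{1,\dots,n\}$.

Suppose that

$$S=\{i\in I:v_i>c+2\delta\},\qquad T=\{j\in I:v_j\le c\}$$

are both nonempty. Put $s=|S|+|T|$ and $b=|I|-s$. We first bound $b$ from below.

**(a)** Define $p^k_{il}$ to be $1$ if $\gamma_{ik}(x_i)>\gamma_{lk}(x_l)$ and $0$ if the reverse holds. On ties give it the constant value in $[0,1]$ for which $n^{-1}\sum_kp^k_{il}=p_{il}$. Then $p^k_{il}+p^k_{li}=1$.

Let $\Delta_k$ be the mean of $\sum_lp^k_{il}$ over $i\in S$, minus its mean over $i\in T$. Lemma 1 gives $\sum_k\Delta_k=0$. The indices $l\in S\cup T$ contribute $s(q_k-\frac12)$ to $\Delta_k$, where $q_k$ is the mean of $p^k_{ij}$ on $S\times T$.

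A reference $k\in I$ places all of $S$ strictly after all of $T$. So $q_k=1$, every other $l$ contributes at least zero, and $\Delta_k\ge s/2$. For $k\notin I$ we have $\Delta_k\ge-s/2-(n-s)=s/2-n$. Summing gives $0\ge ns/2-rn$. Hence $s\le2r$, that is,

$$b\ge b_0:=n-3r .$$

**(b)** Put $\kappa=1-4r/n$. For $i\in S$ and $j\in T$, at least $n-2r$ references place $i$ after $j$. Thus $p_{ij}-\frac12\ge\kappa/2$. The sum of $p_{il}-\frac12$ over $S\times S^c$ vanishes, so $\kappa|T|\le b$. Similarly $\kappa|S|\le b$. Therefore $\kappa n\le3b$, that is,

$$b\ge b_0:=(n-4r)/3 .$$

**Conclusion of (a) and (b).** If $\delta=0$, then $b=0$. So no such $c$ exists, and the $v_i$ agree on $I$.

If $\delta>0$, suppose their range on $I$ exceeds $2\delta N$. Take $c=\min_Iv_i+2\delta l$ for $l=0,\dots,N-1$. The $N$ disjoint intervals $(c,c+2\delta]$ each contain at least $b_0$ of the values, and none contains the minimum. Thus $Nb_0<n$, which excludes $N=\lceil n/b_0\rceil$.

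**(c)** Choose three curves on which the registration is not transitive. Form a sample from three nonempty groups of copies of them, each of size at most $r$. By symmetry, the union $I$ of any two groups satisfies (a) with $\delta=0$, for suitable clocks. The requirement $D_I=0$ forces $A_{ij}=\gamma_{ij}$ on $I$. Since $A$ is transitive, this cannot hold for all three unions.

For the second claim, take equal blocks $B_1,\dots,B_4$ and $\alpha\in\Gamma\setminus\{\mathrm{id}\}$. Set $\gamma_{ik}=\alpha$ on $(B_1\times B_3)\cup(B_2\times B_4)$, set it to $\alpha^{-1}$ on the reversed pairs, and to the identity elsewhere.

The hypothesis of (b) holds with $r=n/4$ and $\delta=0$ for the identity clocks. It also holds for clocks equal to $\alpha$ on $B_1\cup B_2$ and to the identity elsewhere. These two choices require different alignments. □

## Appendix D. Proofs of the large sample results

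### D.1. Proof of Theorem 4

**Lemma 3.** *If $y<x$ and $x'\le y'$, then*

$$\pi((f,x),(f',x'))+\pi((f',y'),(f,y))\ge1 .$$

*If equality holds and $(f,f')$ is regular, one of the two terms exceeds $0.96$.*

**Proof.** Let $W=A^K_{f'f}(x')$. The first term is $\alpha=\Pr(W<x)$, and the second is at least $\Pr(W>y)$. Their sum is at least $1+\Pr(y<W<x)$. Under equality, every point of $(y,x)$ is an $\alpha$-quantile of $W$. Regularity then gives $\alpha\notin[0.04,0.96]$. □

A *balanced law* is a probability $Q$ on $\mathcal F\times[0,1]$ with first marginal $P$, under which the identity family is balanced. Its *mean* is $\int t\,dQ$.

**Step 1: limits of sample slices are balanced laws.**

The map $f\mapsto\gamma_{f\,\cdot}$ into the separable space $L^1(P;C[0,1])$ is Borel. A Borel map from a Polish space to a second countable space becomes continuous in a finer Polish topology with the same Borel sets (Kechris, 1995, Theorem 13.11). Give $\mathcal F$ such a topology. The functions

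$$\pi^s(a,b)=\int\min\{1,s(Z_a-Z_b)_+\}\,dP,\qquad s=1,2,\dots,$$

are then continuous and increase to $\pi$. Define $\pi_n$ and $\pi^s_n$ in the same way from the empirical law $P_n$.

For each $f$, choose times $t_0,\dots,t_n$ with $\int\gamma_{fk}(t_l)\,dP(k)=l/n$. Conditionally on $f_i,f_j$, apply Hoeffding's inequality to the other $n-2$ references. A union bound and the Borel–Cantelli lemma show that, almost surely, $\pi_n^s-\pi^s\to0$ uniformly over observed pairs and these times.

Both functions are monotone in each time, and $\pi^s$ varies by at most $2s/n$ on a grid cell. The convergence is therefore uniform over all times. Work on the almost sure event where this holds for every $s$ and where $P_n\to P$ weakly.

For balanced sample slices $x$, put $Q_n=n^{-1}\sum_i\delta_{(f_i,x_i)}$. These laws are tight. Let $Q$ be a subsequential limit. For continuous $\psi$ with values in $[0,1]$, write $\psi_i=\psi(f_i,x_i)$. Lemma 1 gives

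$$\sum_{i,j}\psi_i(1-\psi_j)(p_{ij}-\tfrac12)=0 .$$

Since $\pi_n^s\le\pi_n\le p$, passing to the limit yields

$$\iint\psi(a)(1-\psi(b))\big(\pi^s(a,b)-\tfrac12\big)\,dQ(a)\,dQ(b)\le0 .$$

Let $s\to\infty$, and approximate indicators by continuous $\psi$ in $L^1(Q)$. This shows that $Q$ is balanced. By Theorem 1, balanced laws exist with every mean $u\in[0,1]$.

**Step 2: balanced laws are strictly ordered slices.**

Let $Q,Q'$ be balanced laws. Let $R$ be the law of $\omega=(f,x,y)$, where $(f,x)\sim Q$, $(f,y)\sim Q'$, and $x,y$ are conditionally independent given $f$. By Lemma 1, both $\omega\mapsto(f,x)$ and $\omega\mapsto(f,y)$ are balanced under $R$.

Suppose $S=\{x>y\}$ has $0<R(S)<1$. The sum in Lemma 3 is at least one on $S\times S^c$. By Eq. (2), its integral there is at most $R(S)R(S^c)$. It therefore equals one almost everywhere on that set.

Fix a typical $\omega\in S$. For almost every $\omega'\in S^c$, either the pair lies outside the set in (C), or one of the two terms exceeds $0.96$. Lemma 2 gives

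$$R(S^c)\le\tfrac13+0.08+0.08<\tfrac12 .$$

Fixing a typical $\omega'\in S^c$ gives $R(S)<\frac12$ in the same way. This is a contradiction.

Thus $R(x>y)$ and $R(y>x)$ belong to $\{0,1\}$. For $Q=Q'$, symmetry forces $x=y$ almost surely. Conditional independence then shows that $Q$ is carried by the graph of a slice. It follows that there is exactly one balanced slice $x_u$ of mean $u$, and that $x_u<x_v$ almost surely when $u<v$.

**Step 3: the slices form homeomorphisms.**

Take any $f$ in the set of full measure on which the following hold:

- $v\mapsto x_v(f)$ is strictly increasing on the rationals of $[0,1]$, with $x_0(f)=0$ and $x_1(f)=1$;
- $(f,x_v(f))$ is central for $x_v$ at every rational $v$;
- the section in (C) has probability at least $2/3$.

Fix any $u\in[0,1]$. Let $t^-\le t^+$ be the one-sided limits of $x_v(f)$ along rationals, with $t^-=0$ if $u=0$ and $t^+=1$ if $u=1$.

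Along monotone sequences $v\to u$ we have $x_v\to x_u$ almost surely, because the slices are ordered and their means converge. Lower semicontinuity and Fatou's lemma show that both $(f,t^-)$ and $(f,t^+)$ are central for $x_u$.

Suppose $t^-<t^+$. Apply Lemma 3 with $y=t^-$, $x=t^+$ and $x'=y'=x_u(f')$. Centrality forces equality for almost every $f'$. Lemma 2 and (C) then give $1\le\frac13+0.16$, which is false.

Hence $v\mapsto x_v(f)$ extends to some $h_f\in\Gamma$. For each $u$ we have $h_f(u)=x_u(f)$ almost surely, so $h$ is a median alignment. Any other median alignment, normalized to have mean the identity, agrees with $h$ almost surely at all rational times. This proves (a).

**Step 4: convergence.**

Refine the topology so that $f\mapsto h_f$ is also continuous, and apply Step 1 in this topology. By Step 2, almost surely, balanced sample slices with means $u_n\to u$ have empirical laws converging to the law of $(K,h_K(u))$.

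Testing against $(f,t)\mapsto|t-h_f(u)|$ gives $n^{-1}\sum_i|\hat h_i(u)-h_{f_i}(u)|\to0$ for every $u$. By monotonicity,

$$\|\hat h_i-h_{f_i}\|_\infty\le\sum_{l=0}^N\big|\hat h_i(\tfrac lN)-h_{f_i}(\tfrac lN)\big|+\max_{1\le l\le N}\big(h_{f_i}(\tfrac lN)-h_{f_i}(\tfrac{l-1}N)\big).$$

Average over $i$, let $n\to\infty$, and then let $N\to\infty$. This proves (b).

For (c), also make the inclusion $\mathcal F\to C[0,1]$ continuous. Weak convergence and uniqueness of the medians give $\hat M(u_n)\to M(u)$ and $\hat G(u_n)\to G(u)$ whenever $u_n\to u$. On a compact interval this implies uniform convergence to continuous limits. Thus $M\in\Gamma$ and $\hat M^{-1}\to M^{-1}$ uniformly, which proves (c). □

### D.2. Proof of Theorem 5

Put $\varepsilon=2\sqrt{\log n/n}$ and $\kappa=100\varepsilon$, and take $n$ large enough that $\kappa\le0.01$. Let $U=\{0,1/n,\dots,1\}$, and let $d$ be the multiple of $1/n$ in $(\Lambda\kappa,\Lambda\kappa+1/n]$. Write $a_i(v)=(f_i,h_{f_i}(v))$. Let $p_v$ be the function given by Lemma 1 for the population slice at $v$.

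**Step 1: concentration.** Consider the following statements, for all $i$ and all $v,v'\in U$.

1. $|\pi_n-\pi|(a_j(v'),a_i(v))\le\varepsilon$ for every $j\ne i$.
2. $|n^{-1}\sum_jp_v(f_i,f_j)-\frac12|\le\varepsilon$.
3. At most $(0.1+\varepsilon)n$ indices $j$ satisfy $\pi(a_j(v),a_i(v))\ge0.95$. The same holds with the arguments exchanged.

After conditioning on one or two curves, each statement concerns an average of $n$ terms in $[0,1]$. At least $n-2$ of these are independent and identically distributed. Lemmas 1 and 2 supply the means needed in statements 2 and 3.

By Hoeffding's inequality, each statement fails with probability at most $2\exp\{-2(n-2)(\varepsilon-2/n)^2\}$. This is at most $n^{-7}$ for large $n$. There are $O(n^4)$ statements, so all hold with probability at least $1-1/n$. We also discard the null event on which an almost everywhere hypothesis fails for an observed pair.

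**Step 2: a contraction inequality.** Let $x$ be any balanced sample slice. Put $v_i=\tau_{f_i}(x_i)$ and $N(v)=n^{-1}\#\{j:v_j\le v\}$. We claim that

$$N(v-d)\le\tfrac{10}{19}N(v)+0.13\qquad\text{whenever }v\in U\text{ and }N(v)<1 .\tag{5}$$

Let $S=\{i:v_i>v\}$ and $T=\{j:v_j\le v-d\}$. We may assume that $T$ is nonempty, so that $v-d\in U$. For $i\in S$ and $j\notin S$, write $V=V_{f_if_j}(v)$ and $p_{ij}=p_v(f_i,f_j)$. Probabilities involving $V$ refer to $K$ alone. Lemma 1 gives

$$\Pr(V>v)\le p_{ij}\le\Pr(V\ge v).\tag{6}$$

Let $\hat\pi_{ij}=\pi_n((f_i,x_i),(f_j,x_j))$. Since $v_i>v$, strict monotonicity and statement 1 give

$$\hat\pi_{ij}\ge\Pr(V\ge v')-\varepsilon\qquad\text{for all }v'\in U\text{ with }v'\ge v_j .\tag{7}$$

In particular, $\hat\pi_{ij}\ge p_{ij}-\varepsilon$.

Call $(i,j)\in S\times T$ *good* if $p_{ij}\le0.95$ and $\Pr(V\ge v)>0.05$. For a good pair put $p^*=\max\{p_{ij},0.05\}$. By Eq. (6), $v$ is a $(1-p^*)$-quantile of $V$.

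Let $q$ be a $(1-p^*-\kappa)$-quantile. Both levels lie in $[0.04,0.96]$, so $q\ge v-\Lambda\kappa>v-d$. Also $\Pr(V\ge q)\ge p^*+\kappa$. Eq. (7) with $v'=v-d$ now gives $\hat\pi_{ij}\ge p_{ij}+\kappa-\varepsilon$.

Antisymmetry and statement 2 imply

$$\Big|\sum_{S\times S^c}(p_{ij}-\tfrac12)\Big|\le\varepsilon n|S| .\tag{8}$$

If there are $H$ good pairs, balance of $x$ yields

$$0\ge\sum_{S\times S^c}(\hat\pi_{ij}-\tfrac12)\ge\kappa H-2\varepsilon n|S| .$$

Thus $H\le0.02\,n|S|$.

By Eq. (8), at most $\frac{20}{19}(N(v)/2+\varepsilon)\,n|S|$ pairs in $S\times S^c$ have $p_{ij}>0.95$. By statement 3, at most $(0.1+\varepsilon)\,n|S|$ have $\Pr(V\ge v)\le0.05$. These two classes and the good pairs cover $S\times T$. Dividing by $n|S|$ gives $N(v-d)\le\frac{10}{19}N(v)+0.12+3\varepsilon$, which proves Eq. (5).

**Step 3: conclusion.** Assume the $v_i$ are not all equal. Let $v$ be the largest point of $U$ strictly below $\max_iv_i$. Applying Eq. (5) twice, with $N=0$ at negative arguments, gives $N(v-d)<0.66$ and $N(v-2d)<0.48$.

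More than half of the $v_j$ therefore exceed $\max_iv_i-2d-1/n$. By time reversal, more than half are below $\min_iv_i+2d+1/n$. Some index has both properties, so

$$\max_iv_i-\min_iv_i\le4d+\frac2n\le4\Lambda\kappa+\frac6n .$$

This holds for all balanced sample slices simultaneously, and $4\Lambda\kappa=800\Lambda\sqrt{\log n/n}$. □
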